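# FedFarey: An Optimal Trade-Off Between Waiting and Global Updates for Clients of Nearly Equal Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-asynchronous federated learning tries to limit both client waiting and the frequency of global updates, which drives staleness. FedCompass does so by choosing local step counts from a range, aiming for an equilibrium with fixed groups and fixed step counts. Because step counts are integers, a client may still wait almost a whole step in every round. We ask how many global updates per round are needed to reduce this wait to a fraction $\delta$ of a step. We assume known constant speeds, no communication delay, and a step range whose endpoints have a fixed ratio of at least 2.

When step times differ by a factor of at most $1+\delta$, we determine the worst-case answer up to a constant factor, over all schedules. If the number of clients and the largest step count are at least $1/\delta$, the answer is $\Theta(\delta^{-1/2})$, whereas equilibria need $\Omega(\delta^{-1}/\log(2/\delta))$. The optimal schedule, FedFarey, regroups the clients in every round using fractions with small denominators. A variant has maximum staleness $O(\delta^{-2/3})$. For any fixed speed ratio above 1 and any fixed step range, we also show that with enough clients, equilibria are suboptimal by an unbounded factor as $\delta\to0$.

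## 1 Introduction

In federated learning, clients train locally and a server merges their results into a global model. When speeds differ, a server that waits for everyone wastes computing time. A server that updates on every arrival wastes none, but each client's model then falls many versions behind.

FedCompass (Li et al., 2024) takes a middle course. Its scheduler, Compass, assigns each client between $Q_{\min}$ and $Q_{\max}$ local steps so that a group of clients finishes at about the same time. Its analysis concerns an *equilibrium*, in which groups and step counts no longer change. Arrivals within a group are only approximately simultaneous. Compass rounds each step count down, which can leave a client idle for nearly one step per round.

How far can this waiting be reduced, and at what cost? The natural remedy is to use more groups. In the worst case, we show that waits of at most $\delta$ steps cost an equilibrium about $1/\delta$ updates per round, up to a logarithm. However, most of this cost comes from keeping the groups fixed. Clients of nearly equal speed repeatedly drift into a small number of clusters, and a server that follows these changing clusters needs only about $1/\sqrt\delta$ updates.

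All our results assume known constant speeds, no communication delay, and a fixed ratio $Q_{\max}/Q_{\min}\ge2$. The contributions are:

- **An optimal trade-off.** For step times within a factor $1+\delta$, we give upper and lower bounds on the worst-case update frequency that match up to a constant. The lower bound covers every schedule, even if only the mean wait is constrained.
- **A polynomial separation from equilibria.** With enough clients and local steps, leaving equilibrium reduces the update frequency almost quadratically in this setting. A variant reduces maximum staleness polynomially.
- **A separation for widely varying speeds.** For a fixed speed ratio and $\ell$ permitted step counts, the saving over $1/\delta$ is at least $(\log(1/\delta))^{\ell-o(1)}$. With enough clients, equilibria save at most one logarithm in the worst case.

## 2 Related Work

**Scheduling in asynchronous federated learning.** FedBuff (Nguyen et al., 2022) buffers arrivals, FedAT (Chai et al., 2021) sorts clients into tiers, and Pisces (Jiang et al., 2022) spaces aggregations to enforce a staleness bound. The closest work is FedCompass. Its Appendix B bounds the number of equilibrium groups, treating step counts as real numbers, so the waiting studied here does not enter. FedQueue (Li et al., 2026) adapts step budgets to queueing delays. Mahran et al. (2026) obtain cyclic schedules from harmonic computation times, for example by rounding to powers of two. Alahyane et al. (2025) study staleness against update frequency in a stochastic queueing model. We know of no earlier matching bounds for waiting against update frequency with integer step counts.

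**Small denominators and revivals.** Oscillators with equally spaced frequencies form clusters at rational fractions of their common period. This is familiar from fractional revivals (Averbukh and Perelman, 1989) and pendulum waves (Flaten and Parendo, 2001), and FedFarey uses the same effect. Its cost is governed by the smallest denominator in a short interval. Kruyswijk and Meijer (1977) found the order of the mean of this quantity, and Balazard and Martin (2023) found its asymptotic value. Chen and Haynes (2021) and Marklof (2023) study its distribution. Lemma 2 is an elementary estimate of this known type.

**Unions of progressions.** The update times of an equilibrium form a union of arithmetic progressions. Gilboa and Pinchasi (2014) showed that long progressions with distinct differences cannot overlap much. Our equilibrium bound combines Rogers' sieving theorem with an argument in the style of Erdős (1935). Theorem 4 uses Erdős's observation that integers with unusually many prime factors are rare. It also uses a standard random covering, as in Green and Ruzsa (2017).

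## 3 Proposed Method: FedFarey

### 3.1 Schedules, Waiting and Update Frequency

There are $m$ clients, and client $i$ takes time $T_i\in[1,\mu]$ per local step. Write $Q=Q_{\max}$ and $R=Q_{\max}/Q_{\min}$.

A *schedule* gives client $i$ a start time $t_{i,0}\ge0$ and update times $t_{i,1}<t_{i,2}<\cdots$. In round $j$, the client performs an integer number $q_{i,j}\in[Q_{\min},Q]$ of steps. Its result is aggregated at time $t_{i,j}$, when its next round begins. Its wait is

$$w_{i,j}=t_{i,j}-t_{i,j-1}-q_{i,j}T_i\ \ge 0 .$$

Clients with the same update time form a group and share one global update. Let $\mathcal A=\{t_{i,j}:1\le i\le m,\ j\ge1\}$. The *update frequency* is

$$D=Q\cdot\limsup_{X\to\infty}\frac{|\mathcal A\cap[0,X]|}{X}.$$

Thus $D$ counts global updates per full-length round of a client with unit step time. The *staleness* of a round is the number of global updates strictly inside it, and $\tau_{\max}$ is the supremum over all rounds.

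A schedule has *wait at most $\delta$* if every $w_{i,j}\le\delta$. It has *mean wait at most $\delta$* if $\limsup_k k^{-1}\sum_{j\le k}w_{i,j}\le\delta$ for each client.

A schedule is an *equilibrium* if each client's round length is eventually constant. This includes the equilibria of FedCompass, since a fixed group with fixed step counts has a fixed round length.

### 3.2 FedFarey: Regrouping at Fractions with Small Denominators

Suppose the clients have nearly equal speeds, and each completes a whole number of steps in one long cycle. Halfway through the cycle, every client is either at a step boundary or in the middle of a step. The next step boundaries therefore form two clusters, however many clients there are. Two fifths of the way through, they form at most five clusters. In general, at a fraction $a/b$ of the cycle, $b$ updates serve everyone.

A cycle of $N$ rounds makes the rounding to a whole number of steps cost $O(1/N)$ per round. The step range lets the server move each round's end within an interval of length about $1/N$ of the cycle. Such an interval typically contains a fraction with denominator $O(\sqrt N)$. Taking $N$ of order $1/\delta$ gives the claimed frequency.

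> **Algorithm 1: FedFarey**
>
> **Input:** an integer $N\ge8$, a spread $0\le\rho\le1/5$, and step times $T_i\in[1,1+\rho]$.
>
> Set $L=5Q/6$, $v_i=\lfloor NL/T_i\rfloor$ and $k_{i,0}=0$. Start all clients at time 0. For each round $j=1,2,\dots$:
>
> 1. Find a fraction $a_j/b_j$ of smallest denominator in $I_j^{(N)}=\big[\frac jN,\frac{j+1/5}{N}\big]$.
> 2. Set $k_{i,j}=\lceil v_ia_j/b_j\rceil$ and $r_{i,j}=k_{i,j}-v_ia_j/b_j$.
> 3. Assign client $i$ exactly $k_{i,j}-k_{i,j-1}$ local steps.
> 4. Aggregate the clients with $r_{i,j}=r$ at time $NLa_j/b_j+r+j\rho$.

The term $j\rho$ absorbs the differences between step times. More widely spread clients are divided into speed classes, with one copy of the algorithm per class.

## 4 Scheduling Analysis

**Assumption 1.** *Deterministic timing.* Step times are constant and known. Communication and aggregation take no time.

**Assumption 2.** *Step range and tolerance.* We have $R\ge2$ and $0<\delta\le1$.

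Both assumptions hold throughout. Implied constants depend at most on $R$, except in Theorem 4. Define

$$G=\min\Big\{m,\ 1+\frac{(\mu-1)Q}{\delta}\Big\}.$$

This bounds the number of tiers obtained by sorting step times into intervals of length $\delta/Q$.

**Theorem 1.**

*(a) Suppose the step times can be covered by $h$ intervals of length $\delta$. Then some schedule starts all clients at time 0, has wait at most $\delta$, and has $D=O(\min\{G,\,h\delta^{-1/2}\})$.*

*(b) For all $m$ and $\mu$, there are step times in $[1,\mu]$ on which every schedule with mean wait at most $\delta$ has $D=\Omega(\min\{G,\delta^{-1/2}\})$.*

*In particular, for $\mu\le1+\delta$, the optimal worst-case update frequency is*

$$\Theta\Big(\min\Big\{m,\ 1+\frac{(\mu-1)Q}{\delta},\ \frac1{\sqrt\delta}\Big\}\Big).$$

**Theorem 2.** *Let $\nu=\min\{G,1/\delta\}$. There are step times in $[1,\mu]$ on which every equilibrium with mean wait at most $\delta$ has $D=\Omega(\nu/\log 2\nu)$.*

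**Theorem 3.** *If $\mu\le1+\delta$, some schedule has wait at most $\delta$ and $\tau_{\max}=O(\delta^{-2/3})$. It delays each client's start by less than one local step.*

**Corollary 1.** *Let $\mu=1+\delta$ and $m,Q\ge1/\delta$. For wait at most $\delta$, the optimal worst-case values satisfy:*

| | Equilibria | All schedules |
|---|---|---|
| $D$ | $\Omega\big(\delta^{-1}/\log(2/\delta)\big)$ | $\Theta(\delta^{-1/2})$ |
| $\tau_{\max}+1$ | $\Omega\big(\delta^{-1}/\log(2/\delta)\big)$ | $\Omega(\delta^{-1/2})$ and $O(\delta^{-2/3})$ |

**Theorem 4.** *Let $\ell=Q_{\max}-Q_{\min}+1$ and $\varepsilon>0$. For any number of clients with step times in $[1,\mu]$, some schedule has wait at most $\delta$ and*

$$D\le \frac{C(\mu,Q,\varepsilon)}{\delta\,(\log(2/\delta))^{\ell-\varepsilon}}.$$

Appendix A proves Theorems 1(a) and 3. Appendix B proves the lower bounds and the corollary, and Appendix C proves Theorem 4. The results have three consequences.

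**How far Compass can be improved.** A single Compass group has constant update frequency and waits of less than one step. Suppose that $(\mu-1)Q\ge1$ and $m\to\infty$. By Theorem 1(b), no scheduler with constant update frequency can then guarantee vanishing mean wait, so Compass is optimal in order at that operating point. For smaller waits, Corollary 1 shows that its equilibrium design loses a factor of nearly $\delta^{-1/2}$.

**Effect of heterogeneity.** The bound $O(h\delta^{-1/2})$ does not involve $\mu$. It applies to a few hardware types with very different speeds, provided that step times within each type agree to within $\delta$. When speeds instead fill a fixed interval, our best upper bound is Theorem 4.

**Effect of the step range.** Fix $\mu>1$ and the step range, and let $m\ge1/\delta$. By Theorem 2, equilibria save at most one logarithm over $1/\delta$, however many step counts are permitted. By Theorem 4, other schedules save essentially one logarithm for *each* permitted step count. Since $\ell\ge2$, the gap is unbounded as $\delta\to0$.

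## 5 Conclusion

For clients of nearly equal, deterministic speed, we determined the worst-case trade-off between waiting and update frequency up to a constant factor. With enough clients and local steps, equilibria miss the optimum by a polynomial factor, while regrouping in every round attains it.

Two gaps remain. In Corollary 1, the exponent of maximum staleness lies between $1/2$ and $2/3$. For speeds filling a fixed interval, the bounds of Theorems 1(b) and 4 are far apart.

These results concern timing only, and we make no claim about optimization error. The constants are not optimized, and the constructions give no guarantee under timing noise larger than $\delta$ per round.

## Appendix A: Analysis of FedFarey

### A.1 Two Lemmas

The first lemma concerns a single client. It allows a phase $\theta$, which is needed for Theorem 3.

**Lemma 1.** *Let $N\ge8$, $0\le\rho\le1/5$, $T\in[1,1+\rho]$, $L=5Q/6$ and $v=\lfloor NL/T\rfloor$. Take any $\theta\in\mathbb R$ and any $\alpha_j\in I_j^{(N)}$ for $j\ge0$. Define*

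$$k_j=\lceil v\alpha_j+\theta\rceil,\qquad r_j=k_j-v\alpha_j-\theta,\qquad t_j=NL\alpha_j+r_j+j\rho .$$

*Then $q_j=k_j-k_{j-1}$ lies in $[Q_{\min},Q]$, and*

$$0\le t_j-t_{j-1}-q_jT\le 2/N+2\rho .$$

*Moreover, $t_j$ lies in the interval $[j(L+\rho),(j+1)(L+\rho))$, which we call frame $j$.*

*Proof.* Put $\beta=\alpha_j-\alpha_{j-1}\in[\frac4{5N},\frac6{5N}]$ and $d=r_j-r_{j-1}\in(-1,1)$. Then $q_j=v\beta+d$. Since $T\le6/5$ and $QN\ge16$,

$$\frac Q2\le\frac{5Q}9-\frac4{5N}\le v\beta\le\frac{6L}5=Q .$$

Hence $Q_{\min}-1<q_j<Q+1$. As $q_j$ is an integer, it is a permitted step count.

Next,

$$t_j-t_{j-1}-q_jT=(NL-vT)\beta+\big(\rho-(T-1)d\big).$$

The first term lies in $[0,2/N]$ because $0\le NL-vT<6/5$. The second lies in $[0,2\rho]$.

Finally, $0\le t_j-j(L+\rho)<L/5+1\le L$, because $L\ge5/3$. ∎

**Lemma 2.** *Let $b_j^{(N)}$ be the smallest denominator of a fraction in $I_j^{(N)}$. This sequence has period $N$ and is at most $N$. For $j$ uniform modulo $N$,*

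$$\mathbb E\,b_j^{(N)}\le30\sqrt N,\qquad \mathbb E\,\big(b_j^{(N)}\big)^2=O(N\log 2N).$$

*Proof.* Periodicity follows by translating by 1. The bound $N$ holds because $j/N\in I_j^{(N)}$.

Let $y\ge1$ be an integer and $0\le j<N$. If $b_j^{(N)}>y$, then $I_j^{(N)}$ lies between consecutive Farey fractions of order $y$. Let their denominators be $c\le c'$. By the standard properties of Farey neighbours, $c+c'>y$ and the gap has length $1/(cc')<2/(cy)$.

The intervals $I_j^{(N)}$ are disjoint and have length $1/(5N)$. So $c<10N/y$, and the gap contains at most $10N/(cy)$ of them. At most $2c$ gaps in $[0,1]$ have an endpoint with denominator $c$. Therefore

$$\Pr\big(b_j^{(N)}>y\big)\le\frac1N\sum_{c<10N/y}2c\cdot\frac{10N}{cy}\le\frac{200N}{y^2}.$$

The mean is at most $1+\int_0^\infty\min\{1,200N/y^2\}\,dy\le30\sqrt N$. The second moment is $\sum_{y=0}^{N-1}(2y+1)\Pr(b_j^{(N)}>y)=O(N\log2N)$. ∎

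### A.2 Proof of Theorem 1(a)

For the bound $G$, sort step times into half-open intervals of length $\delta/Q$, starting at 1. Give every client $Q$ steps and a round length of $Q$ times the right endpoint of its interval. Every wait is at most $\delta$, and each nonempty tier contributes at most 1 to $D$.

For the other bound, split the clients into at most $5h$ classes. Each class has its step times in an interval $[T_0,T_0+\delta/5]$ with $T_0\ge1$. Within a class, measure time in units of $T_0$ and run Algorithm 1 with

$$\rho=\frac{\delta}{5T_0},\qquad N=\Big\lceil\frac{8T_0}\delta\Big\rceil .$$

Apply Lemma 1 with $\theta=0$ and $\alpha_0=0$. The schedule is valid and starts at time 0. In the original units, its waits are at most $T_0(2/N+2\rho)<\delta$.

Each $r_{i,j}$ is a multiple of $1/b_j$ in $[0,1)$, so frame $j$ contains at most $b_j$ updates. A frame lasts at least $LT_0$. By Lemma 2, the class contributes at most

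$$\frac{Q}{LT_0}\cdot30\sqrt N\le\frac{108}{\sqrt{T_0\delta}}$$

to $D$. Summing over the classes completes the proof. ∎

### A.3 Proof of Theorem 3

A few frames of Algorithm 1 have very large denominators. We split the clients into families and make these frames occur at different times for different families.

Use at most five classes as above, now with $T_0\le2$. In each class, keep $\rho=\delta/(5T_0)$ and set

$$F=\lceil(16/\delta)^{1/3}\rceil,\qquad M=F^2,\qquad N=F^3 .$$

Family $c\in\{0,\dots,F-1\}$ consists of the clients with $v=c+Fv'$ for an integer $v'$. Give it a shift $s_c\in\{0,\dots,M-1\}$.

For $j\ge1$, let $a/b$ have the smallest denominator in $I^{(M)}_{j+s_c}$. Apply Lemma 1 with

$$\alpha_0=0,\qquad \alpha_j=\frac1F\Big(\frac ab-\frac{s_c}M\Big)\in I_j^{(N)},\qquad \theta=\frac{v's_c}M .$$

Since $N\ge8T_0/\delta$, every wait is at most $\delta$. The start time is $r_0<1$ in units of $T_0$, which is less than one step.

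We have $v\alpha_j+\theta=c\alpha_j+v'a/b$, so $r_j$ takes at most $b$ values within the family. The number of updates in frame $j$ is therefore at most

$$Y_j=\sum_{c=0}^{F-1}b^{(M)}_{j+s_c}.$$

Choose the shifts independently and uniformly. We use the exponential moment argument behind Bennett's inequality. Let $u=(\log M)/(4M)$. For $0\le b\le M$, the exponential series gives

$$e^{ub}\le1+ub+(b/M)^2e^{uM}.$$

Since $F=\sqrt M$ and $e^{uM}=M^{1/4}$, Lemma 2 yields

$$\mathbb E\,e^{uY_j}\le\exp\big(30uM+O(M^{-1/4}\log M)\big)\le Ce^{30uM}$$

for an absolute constant $C$. Hence $\Pr(Y_j\ge(30+4A)M)\le CM^{-A}$ for every $A>0$.

The sequence $Y_j$ has period $M$. For a large absolute constant $A$, a union bound gives shifts with $Y_j=O(M)$ for all $j$. Every round lasts at most $2Q+1$, so it meets $O(1)$ frames of each class. Thus $\tau_{\max}=O(M)=O(\delta^{-2/3})$. ∎

## Appendix B: Lower Bounds

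Both lower bounds use $n$ clients with

$$T_i=1+(i-1)\kappa\quad(1\le i\le n),\qquad \kappa=\frac{5\delta}{Q_{\min}} .$$

The other $m-n$ clients have step time 1 and can only add updates.

A client with step time 1 and mean wait at most 1 already forces $D\ge1/2$. This proves both bounds whenever the value of $n$ chosen below is at most 1, so we assume $n\ge2$.

### B.1 Proof of Theorem 1(b)

Take

$$n=\big\lfloor\min\{m,\ 1+(\mu-1)/\kappa,\ (30R\delta)^{-1/2}\}\big\rfloor .$$

Then $n^2\kappa\le1/(6Q)$ and $T_i\le\min\{\mu,2\}$.

Let $k_i$ be the number of updates of client $i$ in $[0,X]$. Its long-run mean round length is at most $2Q+1<3Q$. So for large $X$, we have $k_i\ge X/(3Q)$, and its first $k_i$ waits sum to at most $2\delta k_i$.

*At least half of the updates are calm.* Call the $l$-th update of client $i$ *calm* if

$$w_{i,l+1}+\dots+w_{i,l'}\le4\delta(l'-l)\qquad\text{for all } l<l'\le k_i .$$

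We use the rising-sun argument. Take the first index $l$ that is not calm, together with a violating $l'$, and mark $l,\dots,l'-1$. Repeat from index $l'$. This marks every index that is not calm.

The corresponding blocks of waits are disjoint, and each has average above $4\delta$. So at most $k_i/2$ indices are marked. Each client therefore has at least $X/(6Q)$ calm updates.

*Two clients rarely share a calm update.* Let $i<j$, and suppose that $t<t'$ are calm updates of both. Put $\Delta=t'-t$, and let $z_i,z_j$ be the numbers of steps they perform between these times. Each round has at least $Q_{\min}$ steps, and $4\delta/Q_{\min}<\kappa$. Calmness at $t$ therefore gives

$$z_iT_i\le\Delta<z_i(T_i+\kappa),\qquad z_jT_j\le\Delta<z_j(T_j+\kappa).$$

As $T_i+\kappa\le T_j$, we get $z_j<z_i$. Both are integers, so

$$1\le z_i-z_j<\Delta\Big(\frac1{T_i}-\frac1{T_j+\kappa}\Big)\le\Delta\,n\kappa .$$

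The two clients thus share at most $1+Xn\kappa$ calm updates.

*Counting.* A union of sets has size at least the sum of their sizes minus the sum of their pairwise intersections. Hence

$$|\mathcal A\cap[0,X]|\ \ge\ \frac{nX}{6Q}-\frac{n^2}2(1+Xn\kappa)\ \ge\ \frac{nX}{12Q}-\frac{n^2}2 .$$

It follows that $D\ge n/12=\Omega(\min\{G,\delta^{-1/2}\})$. ∎

### B.2 Proof of Theorem 2

We use Rogers' theorem (Halberstam and Roth, 1966, pp. 242–244): *for positive integers $p_1,\dots,p_n$ and integers $a_1,\dots,a_n$, the density of $\bigcup_i(a_i+p_i\mathbb Z)$ is at least the density of $\bigcup_ip_i\mathbb Z$.*

**Lemma 3.** *Let $p_1,\dots,p_n$ be distinct reals in an interval $[Z,2Z)$, and let $a_1,\dots,a_n$ be real. The number of points of $\bigcup_i(a_i+p_i\mathbb Z)$ per unit length is at least $\frac{c}{\log2n}\sum_i1/p_i$, for an absolute constant $c>0$.*

*Proof.* Classify the progressions by the set $a_i+p_i\mathbb Q$. Progressions in different classes share at most one point, so densities add over classes. It suffices to treat one class. After a translation and a dilation, all its $a_i$ and $p_i$ are integers. By Rogers' theorem, we may take every $a_i=0$.

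Fix $i$. For $j\ne i$, the ratio $p_i/p_j$ lies in $(1/2,2)\setminus\{1\}$, so $p_j\nmid p_i$. Choose a prime $\pi_j$ dividing $p_j/\gcd(p_i,p_j)$.

If an integer $x$ is divisible by none of the $\pi_j$, then $p_ix$ belongs only to progression $i$. The density of such $x$ is at least the product of $1-1/\pi$ over the first $n-1$ primes. By Mertens' theorem, this is at least $c/\log 2n$. Now sum over $i$. ∎

For Theorem 2, take

$$n=\big\lfloor\min\{m,\ 1+(\mu-1)/\kappa,\ (5R\delta)^{-1}\}\big\rfloor ,$$

so that $n\kappa Q\le1$ and $n=\Theta(\nu)$.

Let $p_i$ be the eventual round length of client $i$. Its waits eventually take finitely many values, and their mean is at most $\delta$. So $p_i\in[q_iT_i,\,q_iT_i+\delta]$ for some permitted integer $q_i$. It follows that

$$0\le p_i-q_i\le(n-1)\kappa Q+\delta<1 .$$

If $p_i=p_j$ with $i\ne j$, then $q_i=q_j$ and $q_i|T_i-T_j|\le\delta$. This contradicts $Q_{\min}\kappa=5\delta$. The round lengths are therefore distinct.

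They lie in $[Q_{\min},2Q)$, so some interval $[Z,2Z)$ contains at least $n/\lceil\log_2 2R\rceil$ of them. Lemma 3 gives $D=\Omega(n/\log2n)$. ∎

### B.3 Proof of Corollary 1

Here $G\ge1/\delta$, so the first row follows from Theorems 1 and 2. Every round lasts at least $Q_{\min}$ and contains at most $\tau_{\max}+1$ updates, counting its endpoint. Hence $D\le R(\tau_{\max}+1)$, which gives both lower bounds in the second row. The upper bound is Theorem 3. ∎

## Appendix C: Arbitrary Speed Ratios

We prove Theorem 4. Fix $\gamma\in(0,1/4)$ with $2\gamma\ell<\varepsilon$, and put

$$K=\lceil4\mu Q/\delta\rceil,\qquad \eta=(\log K)^{-(1-2\gamma)\ell}.$$

Constants may now depend on $\mu$, $Q$ and $\varepsilon$. We may assume that $K$ is large, since the tiers of Appendix A.2 handle bounded $K$.

**Lemma 4.** *There is a nonempty set $B$ of integers in some $[Z,2Z)\cap[1,K]$ with the following property. Each $a\in B$ has a sequence of integers $0=z_{a,0}<z_{a,1}<\cdots$, with increments in $[Q_{\min},Q]$, such that the set $\{az_{a,j}:a\in B,\ j\ge0\}$ has upper density at most $2\eta|B|/Z$.*

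*Proof.* Let $k=\lceil(\log K)^\gamma\rceil$, and let $P$ be the set of primes in $(k^2,K^{1/k}]$. By Mertens' theorem,

$$\lambda:=\sum_{p\in P}\frac1p=(1-\gamma+o(1))\log\log K .$$

Let $e_j$ be the sum of the reciprocals of all products of $j$ distinct primes from $P$. Then $e_j\le\lambda^j/j!$. Any $k$ primes of $P$ have reciprocal sum at most $1/k$, so

$$e_k\ge\frac{(\lambda-1/k)^k}{k!}\ge\frac{\lambda^k}{2\,k!}.$$

Every product of $k$ primes from $P$ is at most $K$. Hence some interval $[Z,2Z)$ contains a set $B$ of products of $k$ distinct primes from $P$ with

$$\sigma:=\sum_{a\in B}\frac1a\ge\frac{e_k}{3\log K}.$$

Put $s=\lceil(\ell+2)/\gamma\rceil$. Call an integer *rich* if at least $k+s$ primes of $P$ divide it. For large $K$, the rich integers have density at most

$$e_{k+s}\le2e_k(\lambda/k)^s\le6\sigma(\log K)(\lambda/k)^s\le\eta\sigma .$$

Build the sequence for $a$ greedily. From $z$, move to some $z+q$ with $q\in[Q_{\min},Q]$, making $a(z+q)$ rich whenever possible. Call $z$ *blocked* if this is impossible.

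Let $Y(z)$ count the primes $p\in P$ with $p\nmid a$ that divide one of the $\ell$ candidates $z+q$. If $z$ is blocked, then $Y(z)<\ell s$.

All these primes exceed $Q$. By the Chinese remainder theorem, their divisibility events are independent, with probabilities $\ell/p$, when $z$ is uniform over a full period. The blocked integers thus have density at most

$$\gamma^{-\ell s}\,\mathbb E\gamma^{Y}\le\gamma^{-\ell s}\exp\big(-(1-\gamma)\ell(\lambda-1)\big)\le\eta .$$

The last step holds for large $K$ because $(1-\gamma)^2>1-2\gamma$.

Each visited point after 0 is either rich or follows a blocked index. The total upper density is therefore at most $\eta\sigma+\sum_{a\in B}\eta/a\le2\eta|B|/Z$. ∎

*Proof of Theorem 4.* A client with step time $T$ can follow any *pace* $S\in[T,T+\delta/Q]$. This means that a round of $q$ steps is given length $qS$, so its wait is at most $\delta$.

Divide $[1,\infty)$ into cells $[e^{c/K},e^{(c+1)/K})$ for $c=0,1,\dots$. A client in one cell can follow any pace in the next cell, since $\mu(e^{2/K}-1)\le4\mu/K\le\delta/Q$. It therefore suffices to supply a pace in each of the $O(K)$ cells contained in $[1,\mu e^{2/K})$.

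Scale the construction of Lemma 4 by $e^U/Z$, with $U$ uniform on $[-1,1+\log\mu]$. This copy supplies the paces $e^Ua/Z$ for $a\in B$. It uses at most $2e\eta|B|$ updates per unit time.

The logarithms of distinct elements of $B$ differ by at least $1/K$, so two paces from one copy never share a cell. A given cell is thus supplied with probability

$$p_0=\frac{|B|}{K(2+\log\mu)} .$$

Take $\lceil p_0^{-1}\log(1/\eta)\rceil$ independent copies. Each cell is missed with probability at most $\eta$, so some choice of copies misses only $O(\eta K)$ cells. Supply each missed cell with its own pace and a fixed step count $Q$, which adds at most 1 to $D$. In total,

$$D=O\big(K\eta\log(1/\eta)\big)=O\big(K(\log K)^{-\ell+\varepsilon}\big).$$

Since $K=\Theta(1/\delta)$, the theorem follows. ∎
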